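# Global Black-box Optimization in a Hidden Frame without Learning the Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional Gaussian smoothing (DGS) and other methods that search along $d$ orthogonal lines are suited to multimodal losses that separate along those lines. We study losses that separate in an *unknown* orthonormal frame, into blocks of bounded dimension, each with its own unknown nonconvex profile. At polylogarithmic precision, learning the frame takes nearly $d^2$ evaluations. We prove that global minimization takes only nearly $d$.

For analytic profiles, polylogarithmically many gradient estimates find the global minimum to high accuracy. No assumption is made on barriers, on gaps between local minima, or on a global trend. A condition number enters only through directions in which the loss is quadratic. For Lipschitz profiles, $d\cdot\mathrm{poly}(1/\varepsilon)$ evaluations give error $\varepsilon$ per coordinate, even under adversarial noise of order $\sqrt d$. Both the cost and the noise level are optimal in $d$ up to logarithmic factors. The proof shows that a gradient method with coefficients fixed in advance can run an arbitrary Boolean circuit inside all nonquadratic hidden blocks at once.

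## 1 Introduction

Black-box optimization seeks the minimum of a loss $F:\mathbb R^d\to\mathbb R$ from its values alone. For a general multimodal loss the cost is exponential in $d$. It is linear in $d$ when $F$ is a sum of functions of a few coordinates each, because the summands can be treated one at a time. Many standard benchmarks have this form, and it is common practice to rotate them in order to remove the advantage [7].

The DGS evolution strategy of Zhang, Tran, Lu and Zhang [1] explores $F$ over long distances along the $d$ axes of an orthonormal frame. It aims at global search with $O(d)$ parallel evaluations per iteration and an iteration count that does not grow with $d$. Its benchmark experiments use the coordinate frame, in which several of the test functions separate. Even there it fails on the Schwefel function, which has no global trend. This leaves a basic question. Is global search at this cost possible when the right frame is unknown and there is no trend to follow?

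We answer this question affirmatively. The natural approach is to learn the frame first, but the frame has order $d^2$ parameters. Our method never learns it. The method only draws Gaussian vectors, forms linear combinations and estimates gradients, and these operations act separately on each hidden block. We show that they suffice for general computation. The unknown nonlinearity of the loss supplies the multiplication.

**Summary of contributions.** For blocks of dimension at most a constant $k$, we prove three results.

1. Any low-dimensional first-order algorithm can be run in all nondegenerate hidden blocks simultaneously, at a cost that does not depend on their number (Proposition 3).
2. Analytic losses can be globally minimized in polylogarithmically many iterations of $2d$ evaluations each, times the usual $\sqrt\kappa$ if there are quadratic directions (Theorem 1).
3. Lipschitz losses can be minimized to error $\varepsilon d$ in $\mathrm{poly}(1/\varepsilon)$ iterations, with $d\cdot\mathrm{poly}(1/\varepsilon)$ noisy evaluations in total (Theorem 2).

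Proposition 4 gives the corresponding lower bounds.

**Related works.** Three lines of work are close to ours.

(1) *Smoothing and evolution strategies.* Gaussian smoothing underlies the methods of [5, 6], and covariance adaptation [8] handles rotations by learning a $d\times d$ matrix. Adaptive variants of DGS appear in [3, 4]. The nonlocal convergence theory of Tran, Du and Zhang [2] treats a strongly convex function plus a perturbation. The perturbation must oscillate rapidly along the search axes or decay at the minimizer.

(2) *Hidden separability.* Fornasier, Vybíral and Daubechies [9] recover sums of ridge functions from approximate Hessians. For $d$ ridge directions this uses at least order $d^2$ evaluations. Leng, Zheng and Wu [10] proposed rotated double wells as instances for quantum advantage, and solved them with $\tilde O(d^3)$ quantum queries at fixed accuracy. The closest work is by Herman et al. [11], who study rotated block-separable functions. Besides a polynomial quantum algorithm, they analyze two classical ones, based on Langevin dynamics and on recovering the rotation. The polynomial degrees of their classical bounds can be made arbitrarily large by changing the profiles. For analytic profiles, including quartic wells and the Rastrigin function, Theorem 1 makes the classical exponent of $d$ equal to one.

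(3) *Computing with gradients.* Our methods are oblivious in the spirit of [12]. Gradient descent is known to simulate circuits when the objective is designed for that purpose [13, 14]. Here the objective is given and unknown. We borrow several classical devices:

- multiplication by second differences of a nonlinearity, as in [15];
- the reciprocal iteration of Schulz [16];
- the purification map of McWeeny [17];
- restoration of signals after each gate [18];
- the central polynomials of Formanek and Razmyslov [19, 20].

## 2 Black-box optimization in a hidden frame

We call $F$ *$k$-separable* if

$$F(x)=\sum_j g_j(P_jx),\tag{1}$$

where $P_j$ projects onto $E_j$, and $\mathbb R^d=\bigoplus_jE_j$ is an orthogonal decomposition with $1\le\dim E_j\le k$. The *blocks* $E_j$ and the *profiles* $g_j$ are unknown. An evaluation returns $F(x)$ with an arbitrary error of size at most $\delta$. We work in real arithmetic.

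Throughout, $C$ denotes constants that depend only on $k$. Multilinear forms carry the operator norm. For a symmetric trilinear form $T$, we write $T[u]$ for the associated symmetric matrix and $T[u,v]$ for the vector $T[u]v$.

We use two standard gradient estimators. The DGS estimator with two quadrature nodes, in the coordinate frame $(\xi_i)$, is

$$\sum_{i=1}^d\frac{F(x+\sigma \xi_i)-F(x-\sigma \xi_i)}{2\sigma}\,\xi_i.\tag{2}$$

Let $F_\sigma(x)=\mathbb EF(x+\sigma u)$ with $u\sim\mathcal N(0,I_d)$. The Monte Carlo estimator of $\nabla F_\sigma$ is

$$\frac1N\sum_{i=1}^N\frac{F(x+\sigma u_i)-F(x-\sigma u_i)}{2\sigma}\,u_i,\qquad u_i\sim\mathcal N(0,I_d).\tag{3}$$

A *linear method* stores vectors of $\mathbb R^d$, called *registers*. Each step draws a *seed* from $\mathcal N(0,I_d)$, forms a linear combination of registers, or queries the gradient at a register. The steps and coefficients are chosen in advance, possibly at random, independently of $F$ and of the seeds. An *iteration* is one gradient query.

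Projecting a run of a linear method onto $E_j$ gives a run of the same method on $g_j$, with projected gradient errors. It therefore suffices to construct one linear method that works for every profile on every space $E$ of dimension at most $k$. When analyzing a single block, we drop the index $j$, take all norms in $E$, and normalize $g(0)=0$.

## 3 New method: computing inside the hidden blocks

We construct two operators in §3.1, use them to run programs in §3.2, and give the algorithm in §3.3.

***Key idea:*** *A central polynomial, applied to derivatives of the loss, is a scalar matrix on each hidden block. This yields blockwise scalar multiplication and a blockwise inner product, from which we build a digital computer in each block. Where the construction degenerates, the block splits or its profile is nearly quadratic.*

### 3.1 The blockwise operators

The method works in rounds $n=k,\dots,1$. In round $n$, the unsolved part of the profile is

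$$G(x)=\sum_U g(P_Ux).\tag{4}$$

The *pieces* $U$ are mutually orthogonal subspaces of $E$ of dimension at most $n$. The orthogonal complement of their sum is the *finished part*. Initially $E$ is the only piece.

Given test points $y_1,\dots,y_m$, put $H=\nabla^2G(0)$ and $T_i=\nabla^3G(y_i)$. These act separately on each piece and vanish on the finished part. They are available through differences:

$$\begin{aligned}Hv&\approx h^{-1}\big(\nabla G(hv)-\nabla G(0)\big),\\ T_i[u,v]&\approx h^{-2}\big(\nabla G(y_i+hu+hv)-\nabla G(y_i+hu)-\nabla G(y_i+hv)+\nabla G(y_i)\big).\end{aligned}\tag{5}$$

We use the following theorem [19, 20]. *For each $n$ there is a multilinear polynomial $c_n(X_1,\dots,X_r)$ in noncommuting variables, with integer coefficients, whose values on real $n\times n$ matrices are scalar matrices and are not all zero.* For example, one can take $c_1=X_1$ and $c_2=[X_1,X_2][X_3,X_4]+[X_3,X_4][X_1,X_2]$.

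With independent standard Gaussian scalars $\gamma_0,\gamma_1,\gamma'_i$ and seeds $z_i$, define

$$Z=\gamma_0I+\gamma_1H+\sum_iT_i[z_i],\qquad T=\sum_i\gamma_i'T_i.$$

Let each of $X_1,\dots,X_{r+1}$ be a product of $3n$ copies of $Z$, with all copies independent. Expand

$$c_n\big(X_1,\dots,X_{r-1},X_rT[u]X_{r+1}\big)=\sum_lA_l\,T[u]\,B_l,\tag{6}$$

where $A_l$ and $B_l$ are integer multiples of products of the symmetric matrices $Z$. We define

$$\mathsf{Mul}(u,v)=\sum_lA_lT[u,B_lv],\qquad \mathsf{Dot}(v,w)=\sum_lT[B_lv,A_l^{\top}w].\tag{7}$$

By (5), a linear method approximates either operator with $Cm$ queries.

**Proposition 1.** *For each piece $U$ there is $\alpha_U\in U$ such that, for all $u,v,w$,*

$$P_U\mathsf{Mul}(u,v)=\langle\alpha_U,u\rangle P_Uv,\qquad P_U\mathsf{Dot}(v,w)=\langle P_Uv,P_Uw\rangle\,\alpha_U.$$

*If $\dim U<n$, then $\alpha_U=0$. Both operators vanish on the finished part.*

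*Proof.* If $\dim U=n$, the restriction of (6) to $U$ is scalar and is linear in $P_Uu$. It therefore equals $\langle\alpha_U,u\rangle I$ for some $\alpha_U\in U$. If $\dim U<n$, pad the restricted matrices with zeros to size $n$. The value of $c_n$ is then a scalar matrix with a zero diagonal entry, so it vanishes. The formula for $\mathsf{Dot}$ follows from $\langle\mathsf{Dot}(v,w),u\rangle=\langle\mathsf{Mul}(u,v),w\rangle$. On the finished part, $T=0$. $\square$

We call an $n$-dimensional piece $U$ *$\theta$-degenerate* in the following two cases.

- $n=1$, and every $T_i$ has norm at most $\theta$ on $U$.
- $n\ge2$, and there is an orthogonal splitting $U=W\oplus W'$ into nonzero subspaces such that $|\langle w',Hw\rangle|\le\theta$ and $|T_i[u,w,w']|\le\theta$ for all $i$ and all unit $u\in U$, $w\in W$, $w'\in W'$.

**Proposition 2.** *Let $Q\ge2$, and let $H$ and all $T_i$ have norm at most $Q$ on an $n$-dimensional piece $U$. If $U$ is not $(1/Q)$-degenerate, then $\|\alpha_U\|\ge Q^{-C}$ with probability at least $1-C/Q$.*

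The proof, a quantitative Burnside-type argument, is in Appendix A.

### 3.2 Running a program in every block

An *$n$-dimensional program* of size $S$ and precision $b$ is a Boolean circuit with $S$ gates, some of which are oracle gates for a function $f$. An oracle gate takes a $b$-bit point $t\in[-1,1]^n$ and returns $c\nabla f(t)$ up to error $2^{-b}$. The factor $c\in[1/2,2]$ is unknown but is the same at all gates. The output is a $b$-bit point of the cube.

A *chart* of an $n$-dimensional piece $U$ is a linear map $V:\mathbb R^n\to U$ with singular values in $[1,2]$. The image of the cube under a chart contains the unit ball of $U$.

**Proposition 3 (simulation).** *Let $G$ be as in (4), and let $Q$ be sufficiently large in terms of $k$. Suppose the derivatives of $g$ of orders one to four are bounded by $Q$ on the ball of radius $\rho\ge4k$. Fix $m$ test points of norm at most $\rho-1$ and an $n$-dimensional program, with $m,S,2^b\le Q$.*

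*There is a linear method, independent of $g$ and of the pieces, that makes $CmS(\log Q)^{O(1)}$ queries to $\nabla G$. Outside an event of probability $C/Q$, there is a family of "active" $n$-dimensional pieces for which the following statements hold under all gradient errors of size at most $Q^{-C}$. Neither the event nor the family depends on the errors.*

1. *Every inactive $n$-dimensional piece is $(1/Q)$-degenerate.*
2. *The output is within $1/Q$ of $\sum_{U\text{ active}}V_Ut_U$, where $V_U$ is a chart and $t_U$ is an output of the program on $g\circ V_U$.*
3. *Afterwards, for any register $v$ with $\|v\|\le Q^2$, a further $Cm$ queries compute $\sum_{U\text{ active}}P_Uv$ up to error $1/Q$.*

*All queries have norm at most $\rho$.*

The proof is in Appendix B. A register $u$ stores the number $\langle\alpha_U,u\rangle$ in the piece $U$, and $\mathsf{Mul}$ multiplies stored numbers. The iteration $s\mapsto2s-s^2$ creates the number $1$, although $\alpha_U$ is unknown and may be tiny. The iteration $s\mapsto3s^2-2s^3$ rounds numbers to bits and keeps errors from accumulating.

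### 3.3 The algorithm

**Algorithm 1: Minimization in a hidden frame**

1. Start with the gradient oracle of the loss, and set $\hat x=0$.
2. For $n=k,\dots,1$:
   - Draw test points and form the operators (7) from the current oracle.
   - Use Proposition 3 to run a global minimization program for dimension $n$. Add the output to $\hat x$.
   - Subtract the projection onto the active pieces from all later oracle answers.
3. Minimize the remaining, nearly quadratic, function by Chebyshev iteration. Add the result to $\hat x$ and return $\hat x$.

The parameters are given in Appendices C–E. The algorithm has the following features.

- ***Invariance:*** It never computes a block, a block dimension or an axis. Inactive pieces are split only in the analysis.
- ***Globality:*** The program searches the whole unit ball of a piece, so barriers between minima play no role.
- ***Scalability:*** Each gradient estimate serves all blocks, and its evaluations can be made in parallel.

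## 4 Complexity guarantees

### 4.1 Analytic losses

Call a unit vector $q\in E_j$ a *quadratic direction with curvature $h$* if, for some $\beta$,

$$|\langle q,\nabla g_j(y)\rangle-h\langle q,y\rangle-\beta|\le1/\Lambda\qquad\text{for all }y\in E_j,\ \|y\|\le4.\tag{8}$$

Here $\Lambda\ge2$ is a given bound. We assume that all such curvatures lie in a known interval $[\mu,L]\subset[1/\Lambda,\Lambda]$, and we put $\kappa=L/\mu$. If there is no quadratic direction, we take $\mu=L=1$.

**Theorem 1.** *Let $F$ be $k$-separable, with a global minimizer $x^*$ such that $\|P_jx^*\|\le1$ for all $j$. Suppose each $g_j$ extends holomorphically, with modulus at most $\Lambda$, to the complex ball of radius $R=2^{k+6}k^2$. For $\varepsilon,p\in(0,1/2]$, put $\ell=\log(d\Lambda/(\varepsilon p))$.*

*With probability at least $1-p$, Algorithm 1 with the estimator (2) returns $\hat x$ with $F(\hat x)\le\min F+\varepsilon$ after*

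$$C\sqrt\kappa\;\ell^{\,O(k^2)}$$

*iterations. Each iteration uses $2d$ evaluations, and accuracy $\delta\le e^{-C\ell^2}$ suffices.*

The proof is in Appendix D. The unit radius is a normalization. After rescaling, the theorem covers all rotations and bounded shifts of the Rastrigin function and of the quartic wells of [10], with $\kappa=1$. For polynomial profiles, $\log\Lambda$ is at most linear in the degree and the bit length of the coefficients.

The profiles may all differ, and their minima may be degenerate or nearly tied. Ill-conditioning among nonquadratic directions enters only through $\log\Lambda$. The factor $\sqrt\kappa$ is the classical cost of minimizing quadratics [22].

### 4.2 Lipschitz losses with noise

**Theorem 2.** *Let $F$ be $k$-separable with $1$-Lipschitz profiles, and let $\varepsilon\in(0,1/2]$. Suppose the evaluations have arbitrary errors of size $\delta\le\varepsilon^{C}\sqrt d$. There is a method that uses $\varepsilon^{-C}$ estimates (3), each made of at most $d\,\varepsilon^{-C}$ evaluations, and returns $\hat x$ with*

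$$\mathbb E\big[F(\hat x)+\varepsilon\|\hat x\|^2\big]\le\min_x\big[F(x)+\varepsilon\|x\|^2\big]+\varepsilon d.\tag{9}$$

*In particular, if $F$ has a minimizer of norm at most $\sqrt d$, then $\mathbb EF(\hat x)\le\min F+2\varepsilon d$.*

The proof is in Appendix E. The theorem covers every rotation of the Schwefel function, once its profile is rescaled and extended by constants outside the search interval. Langevin dynamics is also a linear method, but its relaxation time on a multimodal profile grows exponentially in the inverse temperature [11]. The dependence on $1/\varepsilon$ in Theorem 2 is polynomial.

### 4.3 Lower bounds

**Proposition 4.** *The following hold for all randomized algorithms, for $k=1$ and large $d$.*

1. *The guarantee of Theorem 1, and that of Theorem 2 with $\varepsilon\le1/4$, each require $\Omega(d)$ evaluations, even exact ones.*
2. *Suppose the axes $q_1,\dots,q_d$ are Haar random and each answer has $b$ bits. To output, with probability $1/2$, $d$ unit vectors such that every $q_i$ has absolute correlation at least $1/2$ with one of them requires $\Omega(d^2/b)$ evaluations.*
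3. *If $\delta\ge\sqrt{2d\log(200(N+1))}$, then (9) with $\varepsilon\le1/4$ cannot be achieved with $N$ evaluations unless $N=e^{\Omega(d)}$.*

These follow from standard arguments, given in Appendix F. By part 2, the algorithm of Theorem 1 finds the global minimum from data that are insufficient to determine the frame, even roughly.

## 5 Conclusion and discussion

Hiding the frame of a block-separable loss does not change the exponent of $d$ in the cost of global minimization. For analytic profiles, $O(d)$ parallel evaluations per iteration and polylogarithmically many iterations suffice, without a global trend. For Lipschitz profiles, ordinary Gaussian smoothing gradients suffice, and the iteration count does not depend on $d$.

**Limitations.** (1) *Constants.* These are complexity results. The constants and exponents are large, and we report no experiments. (2) *Structure.* The blocks must be orthogonal and must not overlap, so chained losses such as the Schaffer function are not covered. (3) *Accuracy and noise.* Theorem 1 needs precise evaluations. Theorem 2 tolerates large noise but controls only the error per coordinate.

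**Future work.** The main open case is that of overlapping blocks with bounded treewidth. It would also be useful to find a simple iteration with the same guarantees as the simulated circuit.

## Appendix

### A Proof of Proposition 2

We work in $U$ and put $\theta=1/Q$. The *generators* are $I$, $H$ and the matrices $T_i[u]$ with $\|u\|=1$. The *weight* of a linear combination of words in the generators is the sum of the absolute values of its coefficients.

**A rank-one matrix.** Some $T_i$ has norm greater than $\theta$. For $n=1$ this is the hypothesis. For $n\ge2$, an eigenline of $H$ would otherwise make $U$ degenerate. Fix such an $i$.

Let $a$ maximize $T_i[a,a,a]$ on the unit sphere, with maximum $t$. Polarization gives $t\ge2\theta/9$. The first and second order optimality conditions give

$$T_i[a,a]=ta,\qquad T_i[a,v,v]\le t/2\quad\text{for unit }v\perp a.$$

Thus $T_i[a]$ has the eigenvalue $t$, and its other eigenvalues $\lambda_2,\dots,\lambda_n$ are at most $t/2$. Hence

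$$aa^\top=\prod_{l=2}^n\frac{T_i[a]-\lambda_lI}{t-\lambda_l}.$$

This expression has degree at most $n-1$ and weight at most $Q^C$.

**All matrix units.** We construct an orthonormal basis $w_l=K_la$, where $K_l$ has degree at most $l-1$ and weight at most $Q^C$. Start with $w_1=a$.

Suppose $W=\mathrm{span}(w_1,\dots,w_l)\ne U$. Nondegeneracy gives a generator $Y$ and a unit $w\in W$ with $\|Yw-P_WYw\|>\theta$. Normalize this difference to obtain $w_{l+1}$. Both $w$ and $P_WYw$ are combinations of $w_1,\dots,w_l$, so the weight grows by a factor at most $CQ^2$ and the degree by at most one.

Every matrix unit $w_lw_{l'}^\top=K_l\,aa^\top K_{l'}^\top$ therefore has degree at most $3n$ and weight at most $Q^C$.

**A large value of $\alpha_U$.** By multilinearity, $c_n$ is nonzero on some tuple of matrix units. Its value there is a nonzero integer multiple of $I$. Write the last unit of the tuple as

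$$w_lw_{l'}^\top=t^{-1}(w_la^\top)\,T_i[a]\,(aw_{l'}^\top).$$

Expand all units into words, and pad the words to length $3n$ with $I$. The total weight is at most $Q^C$, so some term has absolute value at least $Q^{-C}$.

Each copy of $Z$ is linear in the standard Gaussian vector $(\gamma_0,\gamma_1,P_Uz_1,\dots,P_Uz_m)$, and each generator is its value at a unit vector. Likewise $T$ is linear in $(\gamma'_i)$. Thus $\langle\alpha_U,a\rangle$ is a multilinear form in at most $C$ independent standard Gaussian vectors. We have shown that its absolute value is at least $Q^{-C}$ at some tuple of unit vectors.

Replace these unit vectors by the Gaussian ones, one at a time. Each replacement gives, conditionally, a centered normal variable whose standard deviation is at least the previous absolute value. It loses more than a factor $Q$ with probability at most $1/Q$. A union bound finishes the proof. $\square$

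### B Proof of Proposition 3

The method draws at most $CQ$ Gaussian scalars and seeds. We discard the event, of probability at most $1/Q$, that one of them has norm greater than $Q$. The method replaces larger scalars by zero, which matters only on this event.

Now $\|\alpha_U\|\le Q^C$. Multiply both operators by a fixed negative power of $Q$, so that $\|\alpha_U\|\le1$. Proposition 2 remains valid.

The *value* of a register $u$ in a piece is $[u]=\langle\alpha_U,u\rangle$. We treat the finished part as a piece with $\alpha_U=0$. Every event discarded below is defined through the *ideal run*, in which the operators and all bits are exact. These events do not depend on gradient errors.

**Step 1: evaluating the operators.** Let the gradient errors be at most $\eta$, and take $h=\eta^{1/3}$ in (5). Consider arguments of norm at most $B$, where $B\ge1$ and $2Bh\le1$. The queries then have norm at most $\rho$, and Taylor's theorem bounds the error in (5) by $CQB^3\eta^{1/3}$.

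Each operator in (7) is a sum of at most $C$ compositions. Each composition has at most $C$ linear or bilinear maps, of norm at most $Q^C$. Therefore, if $B$ and $1/\tau$ are fixed powers of $Q$, a tolerance $\eta=Q^{-C}$ lets us evaluate both operators with error at most $\tau$ on arguments of norm at most $B$. In particular,

$$\big|[\mathsf{Mul}(u,v)]-[u][v]\big|\le\tau.$$

We fix $\tau$, $B$ and $\eta$, in that order, at the end of the proof.

**Step 2: rounding.** The update

$$u\mapsto3\,\mathsf{Mul}(u,u)-2\,\mathsf{Mul}(u,\mathsf{Mul}(u,u))$$

applies $\psi(s)=3s^2-2s^3$ to the value, with error $O(\tau)$. We have

$$\psi(\tfrac12+x)-\tfrac12=x(\tfrac32-2x^2),\qquad \psi(1-s)=1-\psi(s),\qquad|\psi(s)|\le\tfrac78|s|\ \text{ for }|s|\le\tfrac14.$$

Suppose the value lies in $[-1/4,5/4]$, at distance at least a large constant times $\tau$ from $1/2$. This distance grows by a factor at least $5/4$ per update, with no change of side, until it reaches $1/4$. The value then contracts toward $0$ or $1$.

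After $O(\log(1/\tau))$ updates, the value is within $O(\tau)$ of the endpoint on its original side. We call this *rounding*. Each update changes the norm bound of the register from $M$ to at most $2M+1$.

**Step 3: creating the number one.** Draw a seed $z$ and a scalar $\nu$ uniform on $[Q^{-2}/4,Q^{-2}/2]$. The register $u=\nu\,\mathsf{Dot}(z,z)$ has ideal value

$$s_0=\nu\|\alpha_U\|^2\|P_Uz\|^2\in[0,1/2].$$

Apply $u\mapsto2u-\mathsf{Mul}(u,u)$ a total of $J$ times. The ideal value becomes $s_J=1-(1-s_0)^{2^J}$, and the actual value differs from it by $O(3^J\tau)$. Call $U$ *active* if $s_J>1/2$. Since $s_J\le2^Js_0$, an active piece satisfies $\|\alpha_U\|^2\ge2^{-J}$. In particular it has dimension $n$.

By Proposition 2, outside an event of probability $C/Q$, every nondegenerate $n$-dimensional piece has $s_0\ge Q^{-C}$. A choice $J=\lceil C\log Q\rceil$ makes all these pieces active. This proves part 1.

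The inequality $|s_J-1/2|\le1/Q$ confines $-\log(1-s_0)$ to an interval whose endpoints have ratio $1+O(1/Q)$. This function of $s_0$ is convex and vanishes at zero. Hence $s_0$, and with it $\nu$, is confined to such an interval too. This has probability $O(1/Q)$, and we discard it.

Rounding $u$ now gives a register $e$. Its value is $1+O(\tau)$ in active pieces and $O(\tau)$ elsewhere. By Proposition 1, $\mathsf{Mul}(e,v)$ equals $\sum_{U\text{ active}}P_Uv$ up to $C\tau(1+\|v\|)$. This proves part 3.

**Step 4: gates, reading and writing.** A *bit register* has value within $O(\tau)$ of a bit in each active piece, and value $O(\tau)$ elsewhere. The bit may differ between pieces. After every later rounding we replace the result $u$ by $\mathsf{Mul}(u,e)$. Bit registers then have norm at most $2\|e\|+1$.

For bit registers $u$ and $v$, rounding $e-\mathsf{Mul}(u,v)$ computes NAND. The error after rounding does not depend on the depth of the gate. Thus we can run any Boolean circuit.

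Next suppose $|[w]|\le M$ in all pieces, with $M\le Q^C$. Rounding $e/2+w/(8M)$ gives a bit register that records the sign of $[w]$ in each active piece, provided $|[w]|\ge CM\tau$ there. In inactive pieces the starting value lies in $[-1/4,1/4]$, so the result is zero.

To *read* a value at resolution $\Delta=Q^{-C}$, add $\upsilon e$ with a fresh $\upsilon$ uniform on $[0,\Delta]$. Then perform a binary search over the multiples of $\Delta$. Each threshold is a linear combination of $e$ and earlier bit registers. With probability at least $1-2/Q^2$, the shifted ideal value is at least $\Delta/Q^2$ away from all thresholds. There will be at most $CQ$ reads, so we may assume this margin in all of them.

To *write*, let bit registers hold a dyadic number $s$ in two's complement. A fixed linear combination $u$ of them has value approximately $s$. Then $\mathsf{Mul}(u,v)$ approximates $sP_Uv$ in active pieces and zero elsewhere.

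**Step 5: the chart and the program.** In an active piece put $A=\|\alpha_U\|^2\in[2^{-J},1]$. Reading $\mathsf{Dot}(v,w)$ gives $A\langle P_Uv,P_Uw\rangle$ to resolution $\Delta$.

Average the readings of $\mathsf{Dot}(z,z)/n$ over $C\log Q$ fresh seeds. Outside an event of probability $1/Q$, this gives $\hat A\in[0.9A,1.1A]$.

Draw $n$ more seeds $z_1,\dots,z_n$, and let $Y:\mathbb R^n\to U$ have columns $P_Uz_l$. Its least singular value is at least $1/Q$ outside an event of probability $C/Q$. Read $AY^\top Y$, and compute by a circuit a dyadic approximation $\Gamma$ of

$$\tfrac32\big(AY^\top Y/\hat A\big)^{-1/2}.$$

With $C\log Q$ bits of accuracy, $V_U=Y\Gamma$ is a chart.

To execute an oracle gate at $t$, write $\sum_l(\Gamma t)_lz_l$, query the gradient there, and read its products with the $z_l$. This gives $AY^\top\nabla g(V_Ut)$. Multiplication by $\Gamma^\top/\hat A$ gives $(A/\hat A)\nabla(g\circ V_U)(t)$, within $2^{-b}$ if $\Delta$ is a small enough power of $1/Q$. The query has norm at most $2\sqrt k+1\le\rho$. The output of the program is written in the same way. This proves part 2.

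**Choice of constants.** The quantities $3^J$, $1/\Delta$, the ranges of all values, and the coefficients used in reading and writing are bounded by powers of $Q$ that do not depend on $\tau$.

Suppose the actual bits agree with the ideal bits up to some step. The next value to be rounded then differs from its ideal value by at most $Q^C(\tau+\eta)$. Choose $\tau$ as a small enough power of $1/Q$ that, for $\eta\le\tau$, this is less than half of every margin above and less than $1/Q$. By induction, all bits agree.

Steps 2–4 now bound every register norm by a power $B$ of $Q$, and Step 1 determines $\eta$. The construction of the chart and each gate of the program take $C(\log Q)^{O(1)}$ operator evaluations, each of $Cm$ queries. $\square$

### C Analysis of Algorithm 1 on one block

Fix $\varepsilon,p\in(0,1/2]$. We make the following assumptions, with the radius $\rho_k$ defined below.

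- **(B1)** The derivatives of $g$ of orders two to four are bounded by $\Lambda$ on the ball of radius $\rho_k$. Also $\nabla g(y^*)=0$ for some $\|y^*\|\le1$.
- **(B2)** All curvatures in (8) lie in $[\mu,L]\subset[1/\Lambda,\Lambda]$.
- **(B3)** For each $n\le k$, a program of size $S$ and precision $b$ minimizes $g\circ V$ over the cube up to $\varepsilon$, for every chart $V$ of every $n$-dimensional subspace.

Set $\rho_0=4k$ and $\eta_0=(\varepsilon/\Lambda)^C$. For $n=1,\dots,k$ in turn, put

$$\theta_n'=\frac{\eta_{n-1}}{8k\rho_{n-1}^2}.$$

Choose $m_n$ test points as linear combinations of fresh seeds, together with numbers $\theta_n\le\theta'_n$ and $\rho_n\ge\rho_{n-1}$, so that the following holds.

- **(B4)** With probability at least $1-p$, all test points have norm at most $\rho_n-1$. For each fixed $n$-dimensional subspace $U$, with probability at least $1-p$, all unit $u,v,w\in U$ satisfy

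$$\max_i|\nabla^3g(P_Uy_i)[u,v,w]|\le\theta_n\ \Longrightarrow\sup_{y\in U,\ \|y\|\le\rho_{n-1}}|\nabla^3g(y)[u,v,w]|\le\theta_n'.$$

Then put $Q_n=C\max\{\Lambda\rho_n,m_n,S,2^b,1/\theta_n,1/p\}$. Let $\eta_n=Q_n^{-C}\le1/Q_n$ be the tolerance of Proposition 3.

**Proposition 5.** *Assume (B1)–(B4). On an event of probability at least $1-Cp$, the following holds for all gradient errors of size at most $\eta_k$: the queries of Algorithm 1 have norm at most $\rho_k$, and $g(\hat x)\le g(y^*)+C\varepsilon$. The number of queries is at most*

$$C\,m_1\cdots m_k\,(S+\sqrt\kappa)\,(\log Q_k)^{O(1)}.\tag{10}$$

*Proof.* We show that round $n$ starts with an oracle for a function $G_n$ of the form (4), accurate to $\eta_n$ on the ball of radius $\rho_n$. This holds for $n=k$. The pieces depend only on the randomness of earlier rounds, so (B4) and Proposition 3 apply conditionally.

**Splitting.** Let $U$ be an inactive piece of dimension $n\ge2$. It is $\theta_n$-degenerate, say with $U=W\oplus W'$. By (B4) and integration from the origin,

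$$|\nabla^2g(y)[w,w']|\le2\rho_{n-1}\theta'_n$$

for unit $w\in W$, $w'\in W'$ and all $y\in U$ with $\|y\|\le\rho_{n-1}$. Integrate once more. Replacing $g(P_Ux)$ by $g(P_Wx)+g(P_{W'}x)$ changes the gradient by at most $2\rho_{n-1}^2\theta'_n$ on the ball of radius $\rho_{n-1}$. For $n=1$, replacing the profile of an inactive piece by its quadratic Taylor polynomial obeys the same bound.

Make these replacements, delete the active pieces, and call the result $G_{n-1}$. The replacements change the gradient by at most $\eta_{n-1}/4$ in total. By part 3 of Proposition 3, the new oracle has error at most

$$\eta_{n-1}/4+\eta_n+1/Q_n\le\eta_{n-1}.$$

This completes the induction.

**The quadratic remainder.** At the end we have an oracle for $G_0(x)=\frac12\langle x,H_0x\rangle+\langle\beta_0,x\rangle$, a sum of quadratics on orthogonal lines. Let $\hat G$ be $G_0$ plus the terms $g\circ P_U$ of the active pieces of all rounds. Then $\hat G(0)=0$ and

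$$\|\nabla g-\nabla\hat G\|\le\eta_0\quad\text{on the ball of radius }4k.\tag{11}$$

By (11), each remaining line is a quadratic direction, so its curvature lies in $[\mu,L]$. Evaluating (11) at $y^*$ shows that the minimizer on that line has norm at most $1+\eta_0/\mu\le2$.

Let $r$ be the Chebyshev polynomial of degree $D$ for $[\mu,2L]$, normalized by $r(0)=1$. With $D=O(\sqrt\kappa\log(\Lambda/\varepsilon))$, we have $|r|\le\varepsilon/\Lambda$ on that interval and $|r|\le1$ on $[0,2L]$. Put $\pi(s)=(1-r(s))/s$. Then $-\pi(H_0)\beta_0$ is within $C\varepsilon/\Lambda$ of the sum of the minimizers on the lines.

This vector can be computed stably. Markov's inequality gives $|\pi|\le D^2/L$ on $[0,2L]$, so its Chebyshev coefficients on this interval are at most $2D^2/L$. The three-term recurrence amplifies errors by a factor $O(D^2)$. The vector $\beta_0$ is the gradient at zero. Products with $H_0$ are gradient differences, after scaling the argument into the unit ball by a fixed power of $\varepsilon/\Lambda$. Since $\kappa\le\Lambda^2$, the tolerance $\eta_0=(\varepsilon/\Lambda)^C$ suffices.

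**Conclusion.** The output is within $C\varepsilon/\Lambda$ of a point $\bar x$ with $\|\bar x\|\le2\sqrt k$. The component of $\bar x$ on each remaining line is optimal for $G_0$. On each active piece, (B3) gives $g(P_U\bar x)\le g(P_Uy^*)+\varepsilon$. Hence $\hat G(\bar x)\le\hat G(y^*)+k\varepsilon$. By (11) and (B1), $g(\hat x)\le g(y^*)+C\varepsilon$.

Finally, one query to the oracle for $G_{n-1}$ costs $Cm_n$ queries to the oracle for $G_n$. This gives (10). $\square$

### D Proof of Theorem 1

We apply Proposition 5 with $\varepsilon/(Cd)$ and $p/(Cd)$ in place of $\varepsilon$ and $p$, and with $\rho_n=\rho=4k$ for all $n$. Cauchy's estimates bound the derivatives of $g$ of orders one to four by $\Lambda$ on the complex ball of radius $R/2$. Thus (B1) holds, and (B2) is assumed.

Let $\mathcal G_D$ be the grid in $[-1,1]^n$ with $D$ equally spaced nodes per axis, where $D-1$ is a power of two. Tensor polynomial interpolation on $\mathcal G_D$ has Lebesgue constant at most $2^{kD}$.

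**The program.** Put $f=g\circ V$. Each partial derivative of $f$ is holomorphic and bounded by $2\Lambda$ on the polydisc of radius $2^{k+1}$. On the cube, it is therefore within $4\Lambda2^{-(k+1)D}$ of its Taylor polynomial of degree less than $D$. Interpolating the oracle answers on $\mathcal G_D$ approximates $c\nabla f$ within

$$C\big(\Lambda2^{-D}+2^{kD-b}\big).$$

Integration along rays gives a rational polynomial that approximates $cf$ to the same order. Suitable $D,b\le C\ell$ give the required accuracy.

Feasibility of a bounded number of polynomial inequalities in $n$ variables, of degree $O(nD)$, can be decided in time $(nD)^{O(n)}$ times a polynomial in the bit length [21]. Bisection on the value, and then on the coordinates, finds an approximate global minimizer on the cube. Converting this algorithm to a circuit gives (B3) with $S\le C\ell^{O(k)}$.

**The test points.** Draw $C\ell$ matrices $Y$, each with $n$ fresh seeds as columns. For fixed $U$, each $P_UY$ is a chart with probability at least $1/C$. Hence, with the required probability, one of them is a chart and all seeds have norm at most $B_0=C\sqrt\ell$.

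Put $s=1/(kB_0)$. Use the test points $sYt$, for all these $Y$ and all $t\in\mathcal G_D$. They have norm at most one.

Let $\phi(y)=\nabla^3g(y)[u,v,w]$ on $U$, and let $\phi_D$ be its Taylor polynomial of degree less than $D$. Then

$$|\phi(y)-\phi_D(y)|\le2\Lambda(2\|y\|/R)^D\qquad\text{for }\|y\|\le R/4.$$

Suppose $|\phi|\le\theta$ at the projected test points. Interpolation on the grid belonging to the chart gives

$$|\phi_D|\le2^{kD}\big(\theta+2\Lambda(4\sqrt k\,s/R)^D\big)$$

on the ball of radius $s$. By Chebyshev's growth bound on each line through the origin, passing to radius $\rho$ costs a factor at most $(2\rho/s)^D$. The value of $R$ then gives

$$\sup_{y\in U,\ \|y\|\le\rho}|\phi(y)|\le(2^{k+1}\rho/s)^D\,\theta+4\Lambda2^{-D}.$$

Thus (B4) holds with $D=D_n\le C\log(\Lambda/\theta_n')$ and $\theta_n=\frac12\theta_n'(2^{k+1}\rho/s)^{-D_n}$.

**The cost.** Induction on $n$ gives $\log Q_n\le C\ell(\log\ell)^n\le C\ell^2$ and $m_n\le C\ell^{2n+1}$. So (10) is at most $C\sqrt\kappa\,\ell^{O(k^2)}$, and $\eta_k\ge e^{-C\ell^2}$.

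Take a union bound over the blocks. At a query whose block norms are at most $4k$, the estimator (2) with $\sigma\le1$ has error at most $\sqrt d(\Lambda\sigma^2+\delta/\sigma)$. For $\sigma=\delta^{1/3}$ and $\delta=e^{-C\ell^2}$, this is at most $\eta_k$.

Each query depends only on earlier errors. By induction over the iterations, all queries stay in this region and all errors stay below $\eta_k$. Summing Proposition 5 over the blocks proves the theorem. $\square$

### E Proof of Theorem 2

Put $\sigma=\varepsilon/4$ and $\lambda=2\varepsilon$, and define

$$\Phi(y)=\lambda F_\sigma(y/\lambda)+\tfrac12\|y\|^2.$$

We have $|F_\sigma-F|\le\sigma d$ and $\Phi(\lambda x)=\lambda(F_\sigma(x)+\varepsilon\|x\|^2)$. It suffices to find $\hat y$ with $\mathbb E\Phi(\hat y)\le\min\Phi+\varepsilon^2d$, and to return $\hat x=\hat y/\lambda$.

**The hypotheses of Proposition 5.** The function $\Phi$ is $k$-separable with the same blocks. Each of its profiles $\phi_j$ is $\|y\|^2/2$ plus a $1$-Lipschitz function, so its minimizers lie in the unit ball. Its derivatives of orders two to four are bounded everywhere by $\Lambda=C\varepsilon^{-6}$. Evaluating (8) at $y=\pm4q$ gives (B2) with $[\mu,L]=[1/2,3/2]$.

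We use accuracy $\varepsilon_1=\varepsilon^2/C$ and failure parameter $p=\varepsilon^4/C$. For (B3), the program searches a grid. It computes differences of function values by Riemann sums of gradients along rays. This gives $S,2^b\le\varepsilon^{-C}$.

For (B4), take $y_i=\rho_{n-1}z_i$ and $\theta_n=\theta'_n/2$. With $m_n=\lceil(\rho_{n-1}\Lambda/(\theta'_np))^C\rceil$ seeds, the points $P_Uy_i$ form a $\theta'_n/(2\Lambda)$-net of the ball of radius $\rho_{n-1}$ with probability at least $1-p$. The implication in (B4) then follows from the bound on fourth derivatives. By Markov's inequality we may take $\rho_n=1+k\rho_{n-1}m_n/p$.

There are only $k$ rounds. Hence the number of steps, all coefficients, and the inverse tolerance $1/\eta_k$ are at most $\varepsilon^{-C}$.

**Gradient errors.** We estimate $\nabla\Phi(y)=\nabla F_\sigma(y/\lambda)+y$ by (3), with $N=\lceil d/\zeta^2\rceil$. The parameter $\zeta\le1$ is chosen below.

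The difference quotient in (3) is odd and $\sqrt d$-Lipschitz in $u_i$. By Gaussian concentration its fourth moment is $O(d^2)$. So the noiseless estimator, which is unbiased, has mean squared error $O(d^2/N)$.

Evaluation errors add a vector of norm at most $\delta\|[u_1\cdots u_N]\|/(\sigma\sqrt N)$. Since $N\ge d$, its second moment is $O(\delta^2/\sigma^2)$. If $\delta\le\zeta\sigma\sqrt d$, every gradient estimate therefore has mean squared error $O(\zeta^2d)$, wherever it is taken.

Let $K$ be the total number of iterations, including those added below. Let $e_j$ be the largest norm of a gradient error in block $j$. Then

$$\sum_j\mathbb Ee_j^2\le CK\zeta^2d.\tag{12}$$

**Repairing failed blocks.** Let $\bar z_j$ be the average norm of the seeds in block $j$. Each estimate of $\nabla F_\sigma$ has norm at most $1+e_j$ in that block. Whether or not Algorithm 1 succeeds, its output $y^0$ therefore satisfies

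$$\|P_jy^0\|\le A(1+e_j+\bar z_j),$$

where $A$ is deterministic and $1\le\log A\le\varepsilon^{-C}$.

Starting from $y^0$, take $\lceil\Lambda\log A\rceil$ gradient steps of size $1/\Lambda$, and call the result $\hat y$. Each step multiplies the iterate by $1-1/\Lambda$ and adds a vector of block norm at most $(1+e_j)/\Lambda$. Thus $\|P_j\hat y\|\le2(1+e_j)+\bar z_j$, and in all cases

$$\phi_j(P_j\hat y)-\min\phi_j\le C(1+e_j^2+\bar z_j^2).\tag{13}$$

By the descent lemma, each step increases $\phi_j$ by at most $e_j^2/(2\Lambda)$. So if the event of Proposition 5 holds and $e_j\le\eta_k$, the left side of (13) is at most $C\varepsilon_1+Ke_j^2$. These conditions fail with probability at most $Cp+\mathbb Ee_j^2/\eta_k^2$.

On the failure event, use (13), the Cauchy–Schwarz inequality and $\mathbb E\bar z_j^4\le C$. Summing over the blocks and using (12) gives

$$\mathbb E\Phi(\hat y)-\min\Phi\le Cd\Big(\varepsilon_1+K^2\zeta^2+\sqrt{p+K\zeta^2/\eta_k^2}\Big).$$

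Neither $K$ nor $\eta_k$ depends on $\zeta$. Taking $\zeta=\varepsilon^C$ makes the right side at most $\varepsilon^2d$. $\square$

### F Proof of Proposition 4

**Part 1.** Let $c=\sum_iq_i$ for a Haar frame, so that $c$ is uniform on the sphere of radius $\sqrt d$. After orthogonalization, $N<d$ adaptive evaluations of $\langle c,x\rangle$ reveal at most $N$ coordinates of $c$. By rotation invariance, their expected sum of squares is at most $N$, and the rest of $c$ is conditionally uniform on a sphere.

For $F(x)=\langle c,x\rangle$, the left side of (9) is at least $-N/(4\varepsilon)$, and the minimum on the right is $-d/(4\varepsilon)$. Hence $N\ge(1-4\varepsilon^2)d$.

For $F(x)=\langle c,x\rangle+\|x\|^2/2$, Theorem 1 requires an output within distance one of $-c$. If $N\le d/4$, the remaining sphere has radius at least $\sqrt d/2$ with probability at least $2/3$. The success probability is then at most $1/3+o(1)$.

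**Part 2.** Fix a list of $d$ unit vectors. For $i\le d/2$, conditionally on the earlier axes, $q_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. It has absolute correlation at least $1/2$ with some listed vector with probability at most $2de^{-d/16}$. So the list succeeds with probability $e^{-\Omega(d^2)}$. Once its coins are fixed, an algorithm with $N$ evaluations has at most $2^{bN}$ possible outputs. Hence $bN=\Omega(d^2)$.

**Part 3.** Let $F(x)=\sum_is_i\max\{-1,\min\{1,x_i\}\}$ with independent random signs $s_i$. The oracle answers zero whenever $|F(x)|\le\delta_0:=\sqrt{2d\log(200(N+1))}$.

Along the all-zero transcript, the queries and the output are independent of the signs. By Hoeffding's inequality, with probability at least $0.99$ they all satisfy $|F|\le\delta_0$. Thus $\mathbb EF(\hat x)\ge-\delta_0-d/100$. Taking $x=-s$ shows that the right side of (9) is at most $-d/2$. Hence $\delta_0\ge0.49d$, which means $N=e^{\Omega(d)}$. $\square$

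## References

[1] J. Zhang, H. Tran, D. Lu, G. Zhang. A novel evolution strategy with directional Gaussian smoothing for blackbox optimization. arXiv:2002.03001, 2020.

[2] H. Tran, Q. Du, G. Zhang. Convergence analysis for a nonlocal gradient descent method via directional Gaussian smoothing. arXiv:2302.06404, 2023.

[3] H. Tran, G. Zhang. AdaDGS: An adaptive black-box optimization method with a nonlocal directional Gaussian smoothing gradient. arXiv:2011.02009, 2020.

[4] A. Dereventsov, C. Webster, J. Daws. An adaptive stochastic gradient-free approach for high-dimensional blackbox optimization. arXiv:2006.10887, 2020.

[5] T. Salimans, J. Ho, X. Chen, S. Sidor, I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

[6] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.

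[7] R. Salomon. Re-evaluating genetic algorithm performance under coordinate rotation of benchmark functions. *BioSystems* 39, 1996.

[8] N. Hansen, A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.* 9, 2001.

[9] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592, 2018.

[10] J. Leng, Y. Zheng, X. Wu. A quantum-classical performance separation in nonconvex optimization. arXiv:2311.00811, 2023.

[11] D. Herman, G. Ozgul, A. Apte, J. L. Kim, A. Prakash, J. Shen, S. Chakrabarti. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385, 2025.

[12] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.

[13] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

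[14] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.

[15] H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.

[16] G. Schulz. Iterative Berechnung der reziproken Matrix. *Z. Angew. Math. Mech.* 13, 1933.

[17] R. McWeeny. Some recent advances in density matrix theory. *Rev. Mod. Phys.* 32, 1960.

[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[19] E. Formanek. Central polynomials for matrix rings. *J. Algebra* 23, 1972.

[20] Yu. P. Razmyslov. On a problem of Kaplansky. *Math. USSR Izv.* 7, 1973.

[21] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.

[22] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
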